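# Soft GRAND without Random Coding: The Price of Channel Uncertainty for Codes of Linear Distance on Binary-Input Symmetric Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal decoders are usually compared with maximum-likelihood (ML) decoding on a random codebook. We make the comparison on a given codebook. The channel is binary-input, memoryless and symmetric, with arbitrary soft output and with raw bit-error probability bounded away from $0$ and $1/2$. Consider any query order that is invariant under coordinate permutations and scores each correction at least as highly as its supersets. If its posterior-normalized rank regret is at most $r$, then on every length-$n$ code of linear minimum distance its block error probability exceeds that of ML by $O((r+\ln n)/\sqrt n)$.

As a consequence, one explicit list of error patterns, depending only on $n$, comes within $O(n^{-1/6})$ of ML on all such codes and channels, provided the receiver can sort the positions by reliability. No decoder without channel knowledge improves this rate in the worst case. For an arbitrary class of channels with a common soft-information distribution and with conditional error probabilities bounded away from $0$ and $1/2$, we determine the worst-case excess error over codes of sufficiently small fixed relative distance, up to constant factors and an additive $O(\ln n/\sqrt n)$. It vanishes if and only if the $L^2$ metric entropy of the class at scale $\eta$ is $o(\eta^{-2})$. We also obtain compound channels whose maximal log-code-size has a third-order term $-\Theta(n^{1/3})$.

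## 1. Introduction

Guessing Random Additive Noise Decoding (GRAND) tests corrections of the hard decision in a prescribed order and stops at the first codeword [2]. The order does not depend on the code. If the channel is known, ordering by posterior probability gives ML decoding for every code [3].

Razeghi [1] asks which order to use when the channel is unknown. He measures an order by its *rank regret*, the logarithm of the rank of a correction times its true posterior probability. He shows that the posterior-envelope order minimizes the worst case of this quantity. His coding theorems, like most of universal decoding theory, average over a random codebook. They do not say how the order performs on the code that the transmitter actually uses.

The difficulty is that on a random codebook the error probability is determined by the distribution of the rank of the true correction. On a given codebook, it matters which corrections come earlier. An order with small regret can promote exponentially many unlikely corrections, and one of them could lead to a wrong codeword almost every time.

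We show that two natural conditions on the order rule this out, except for wrong codewords close to the transmitted one. The proof erases a small random set of positions. If the code can still be decoded, the difference between the transmitted word and a competitor can be computed without seeing those positions. A permutation test on them then shows that the difference must be nearly uncorrelated with the competitor's correction. We show that a distant competitor is unlikely to meet this constraint.

Throughout, the channel is binary-input memoryless symmetric (BMS), and its raw bit-error probability is bounded away from $0$ and $1/2$. The results are as follows.

1. **Rank regret controls the error probability of a given code (Theorem 1).** Suppose that an order is permutation invariant, scores subsets at least as highly as supersets, and has rank regret at most $r$. On any code of minimum distance $d$, linear or not, its error probability exceeds that of ML by
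$$O\big((r+\ln n)\sqrt n\,\ln^2(2n/d)/d\big).$$
Without a distance assumption, the probability of $d$ or more wrong positions obeys the same bound.

2. **One list serves all codes of linear distance (Theorem 2).** Suppose that the receiver can sort positions by reliability but knows nothing else about the channel. An explicit pattern list then has excess error $O(n^{-1/6})$. The ratio of its error probability to the ML error probability tends to one whenever the latter is $e^{-o(n^{1/3})}$. The same list also achieves capacity with Reed–Muller codes.

3. **A necessary and sufficient condition (Theorem 3).** Consider any class of channels with a common soft-information distribution and conditional error probabilities bounded away from $0$ and $1/2$. Let $N(\eta)$ be its $L^2$ packing number, and let $r_n$ solve $r\approx\ln N(\sqrt{r/n})$. Over codes of sufficiently small fixed relative distance, the worst-case minimax excess error has order $\min\{1,r_n/\sqrt n\}$, up to an additive $O(\ln n/\sqrt n)$. It vanishes exactly when $\eta^2\ln N(\eta)\to0$.

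4. **The third-order coding term (Theorem 4).** If such a class has constant capacity, constant dispersion and polynomial metric entropy, then channel uncertainty at the receiver costs $\Theta(r_n)+O(\ln n)$ nats. For the monotone classes of Corollary 2, the cost is $\Theta(n^{1/3})$, and the rate $n^{-1/6}$ in item 2 is optimal.

## 2. Related Work

Classical universal decoders attain the random-coding exponent of ML decoding [4], [5], [6]. Elkayam and Feder [7] merge a family of metrics through an envelope of pairwise error probabilities. Their derandomization, like that of [5], shows that some deterministic code inherits the guarantee. Tamir and Merhav [8] study maximum mutual information decoding on typical random codes and expurgated codes, and Alsan [9] studies universal decoding of polar codes. Feder and Merhav [10] formulate a competitive minimax criterion that applies to a given set of hypotheses. Our guarantee holds for one code-independent order, simultaneously for all codes with the stated distance.

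We take the rank regret, the envelope order and its bound by the Shtarkov sum from [1]. Hayashi [11] obtains universal second-order rates for parametric families with general output alphabets, and Polyanskiy [12] studies the dispersion of compound discrete channels. The classes in Section 6 may be infinite-dimensional.

ORBGRAND [13] uses a fixed list after sorting by reliability, and it generally falls short of capacity. Li and Zhang [14] recover capacity on random codes by companding the ranks with the reliability distribution, so their list depends on the channel. They also give a second-order analysis of ORBGRAND [15]. Wan and Zhang [16] optimize rank-based lists for a specified channel. The list in Section 5 uses no channel parameter. Its analysis needs a log-loss regret bound for monotone Bernoulli sequences. Bounds of order $n^{1/3}$, with logarithmic factors or range restrictions, appear in [17], [18]. We derive the form that we need from Bizley's formula [19].

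Several proof ideas have precedents. Large minimum distance gives sharp decoding thresholds [20], and this has been used to pass from list decoding to unique decoding [21]. Lemma 1 is related to the observation that $o(\sqrt n)$ artificial samples can be hidden among $n$ real ones [22]. The equation defining $r_n$ is the usual entropy balance in density estimation [23], and Lemma 6 is an information-spectrum converse in the style of [24]. The main new step is Lemma 3 and its use in Theorem 1.

## 3. Channel Model and Query Orders

### 3.1 Symmetric channels with soft output

Logarithms are natural, and $n\ge2$. Let $(\mathcal U,\mu)$ be a standard Borel probability space. A *profile* is a measurable function $p:\mathcal U\to[0,1/2]$. The pairs $(E_i,U_i)$ are i.i.d. and independent of the input $X\in\{0,1\}^n$, with
$$U_i\sim\mu,\qquad \mathbb P\{E_i=1\mid U_i\}=p(U_i).$$
The receiver observes the hard decision $Y=X\oplus E$ and the soft information $U=(U_1,\dots,U_n)$. Every BMS channel has this form. Write
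$$p(e|u)=\prod_{i=1}^n p(u_i)^{e_i}(1-p(u_i))^{1-e_i},\qquad \bar p=\int p\,d\mu .$$
Fix $p_0\in(0,1/4)$. The standing assumption is
$$p_0\le\bar p\le\tfrac12-p_0. \tag{1}$$
Log-likelihood ratios may be unbounded or infinite.

A code is a set $\mathcal C\subseteq\{0,1\}^n$ of size $M\ge2$, and $X$ is uniform on $\mathcal C$. Let $P_{\rm ML}$ be the minimum block error probability when the channel is known, and put
$$L=1+\ln(1/P_{\rm ML}).$$
Let $P_{\rm ML}^{(\delta)}$ be the same minimum when each pair $(Y_i,U_i)$ is independently erased with probability $\delta$.

### 3.2 Regular orders and rank regret

An order is specified by a measurable score $s(e|u)$. GRAND tests the words $Y\oplus e$ in nonincreasing score, with any tie rule and without abandonment. Its block error probability is $P_{\rm e}$. We count ties in the rank:
$$G(e|u)=\#\{f:s(f|u)\ge s(e|u)\}.$$

**Definition 1 (Regular order).** An order is *regular* if

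1. $s(e|u)$ is unchanged when the same permutation is applied to $e$ and $u$;
2. $s(e|u)\ge s(f|u)$ whenever $e\le f$ coordinatewise.

The tail of the rank regret is
$$\tau(r)=\mathbb P\{G(E|U)\,p(E|U)>e^r\}.$$
For $1\le D\le n$, define
$$P_D=\mathbb P\{\exists c\in\mathcal C:\ d_H(c,X)\ge D,\ G(Y\oplus c|U)\le G(E|U)\}.$$
This bounds the probability that the output differs from $X$ in at least $D$ positions. If $\mathcal C$ has minimum distance at least $D$, then $P_{\rm e}\le P_D$.

For a family $\mathcal Q$ of profiles, the posterior-envelope order of [1] has score $m(e|u)=\sup_{q\in\mathcal Q}q(e|u)$, assumed measurable. It is regular, and
$$G(e|u)\,m(e|u)\le\sum_f m(f|u). \tag{2}$$
The right side is the conditional Shtarkov sum.

## 4. Rank Regret and the Error Probability of a Given Code

We use two classical tools. The first is Hoeffding's moment and tail bounds, which also hold for sampling without replacement [25]. The second is Harris's inequality [26]: under the uniform distribution on the cube, a nonincreasing function and a nondecreasing function have nonpositive covariance.

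### 4.1 The cost of a few erasures

**Lemma 1 (Erasure stability).** Under (1), every code and every $\delta\in(0,1]$ satisfy
$$P_{\rm ML}^{(\delta)}\le P_{\rm ML}+\frac{\delta\sqrt n}{p_0},\qquad P_{\rm ML}^{(\delta)}\le P_{\rm ML}\exp\frac{\delta\sqrt{nL}}{p_0}.$$

*Proof.* Replace each erased pair by a fair bit and an independent sample from $p(u)\mu(du)/\bar p$. Then apply the ML decoder of the original channel.

The resulting pairs $(E_i,U_i)$ are i.i.d. and independent of $X$. Relative to the original one-letter law, they have density $1+Z$, where
$$Z=\delta\left(\frac{p(u)}{2\bar p\,p(e|u)}-1\right).$$
The variable $Z$ has mean zero and lies in an interval of length $\omega=\delta/(2p_0)$. The relative entropy of the block laws is therefore at most $n\mathbb EZ^2\le n\omega^2/4$. Pinsker's inequality gives the first bound.

For $k>1$, we have $\mathbb E(1+Z)^k\le\mathbb Ee^{kZ}\le e^{k^2\omega^2/8}$. Hölder's inequality gives
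$$P_{\rm ML}^{(\delta)}\le P_{\rm ML}\exp\left(L/k+nk\omega^2/8\right).$$
This also holds for $0<k\le1$, because the right side then exceeds one. Taking $k=\sqrt{8L/n}/\omega$ gives the second bound. ∎

### 4.2 Constraints on competing codewords

Let $I\subseteq\{1,\dots,n\}$ contain each position independently with probability $\delta\in(0,1]$, independently of $(X,E,U)$. Let $\psi$ be an optimal decoder that sees only $I$ and $(Y_i,U_i)_{i\notin I}$. Thus $\mathbb P\{\psi\ne X\}=P_{\rm ML}^{(\delta)}$. This decoder is used only in the analysis.

**Lemma 2 (Counting bound).** For every measurable $g(e|u)\ge0$,
$$\mathbb P\{\psi=X,\ \exists c\in\mathcal C:\ g(Y\oplus c|U)\ge p(E|U)\}\le\int\sum_e g(e|u)\,d\mu^n.$$

*Proof.* Condition on $I$. At each $(y,u)$, only the input equal to $\psi$ contributes. On the stated event, its likelihood is at most $\sum_c g(y\oplus c|u)$. The probability is therefore at most
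$$\frac1M\int\sum_y\sum_{c\in\mathcal C}g(y\oplus c|u)\,d\mu^n,$$
which equals the claimed bound. ∎

Fix a measurable function $\varphi:\{0,1\}\times\mathcal U\to[-1,1]$. For a codeword $c$, put
$$S_c=\{i:c_i\ne X_i\},\qquad \varphi_i^c=\varphi(Y_i\oplus c_i,U_i),\qquad \bar\varphi^c=\frac1n\sum_i\varphi_i^c.$$

**Lemma 3 (Held-out permutation bound).** Let $Q(e|u)\ge0$ be measurable and invariant under simultaneous permutations, with $\sum_eQ(e|u)\le1$. Let $b\ge0$, $0<\gamma\le1$ and $1\le D\le n$. Let $\mathcal B$ be the event that some $c\in\mathcal C$ satisfies
$$Q(Y\oplus c|U)\ge e^{-b}p(E|U),\qquad |S_c|\ge D,\qquad \sum_{i\in S_c}(\bar\varphi^c-\varphi_i^c)\ge\gamma|S_c|. \tag{3}$$
Then
$$\mathbb P(\mathcal B\cap\{\psi=X\})\le2\exp\left(\frac b2-\frac{\gamma^2\delta D}{160}\right).$$

*Proof.* Put $\lambda=\gamma/20$. Let $\bar\varphi_I^c$ be the average of $\varphi_i^c$ over $I$, with $\bar\varphi_\varnothing^c=\bar\varphi^c$. Define
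$$Z_c=\exp\sum_{i\in S_c\cap I}\left(\lambda(\bar\varphi_I^c-\varphi_i^c)-\frac{\lambda^2}2\right),\qquad T_c=\frac{Q(Y\oplus c|U)}{p(E|U)}\,Z_c.$$

*Step 1: the sum of the $T_c$ has small mean on $\{\psi=X\}$.* Fix $c$ and $I$, and substitute $f=y\oplus c$. Then
$$\mathbb E\big[\mathbf 1\{\psi=X\}T_c\mid I\big]\le\frac1M\int\sum_fQ(f|u)\,Z_c\,d\mu^n,$$
where $S_c=\{i:c_i\ne\psi_i\}$ on the right.

Permute the pairs $(f_i,u_i)$, $i\in I$, uniformly at random. This preserves the measure $Q(f|u)\mu^n(du)$. It also preserves $\bar\varphi_I^c$. Finally, it preserves $S_c$, because $\psi$ does not see these pairs.

After the permutation, the values $\varphi_i^c$, $i\in S_c\cap I$, form a sample without replacement from the values on $I$. By Hoeffding's moment bound, the average of $Z_c$ over permutations is at most one. Summing over $c$ gives
$$\mathbb E\Big[\mathbf 1\{\psi=X\}\sum_cT_c\Big]\le1. \tag{4}$$

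*Step 2: a codeword satisfying (3) has large $T_c$.* On $\mathcal B$, let $c^*$ be the lexicographically first such codeword. Both $\mathcal B$ and $c^*$ are functions of $(X,E,U)$, which is independent of $I$. Condition on $(X,E,U)$ in $\mathcal B$, and drop the label $c^*$ from $S$ and $\varphi$.

Let $\mathcal F=\{\bar\varphi_I\ge\bar\varphi-\gamma/4\}$. Hoeffding's tail bound, applied given $|I|$, shows that $\mathcal F$ fails with conditional probability at most
$$\mathbb E e^{-\gamma^2|I|/32}\le e^{-\gamma^2\delta n/64}. \tag{5}$$
On $\mathcal F$, we have $\ln Z_{c^*}\ge\sum_{i\in S\cap I}z_i$, where
$$z_i=\lambda(\bar\varphi-\varphi_i-\gamma/4-\lambda/2),\qquad |z_i|\le3\lambda<1.$$
By (3),
$$\sum_{i\in S}(z_i-z_i^2)\ge\lambda|S|\left(\frac{3\gamma}4-\frac{19\lambda}2\right)\ge\frac{\gamma^2D}{80}.$$
Since $e^{-z}-1\le-z+z^2$ for $|z|\le1$, it follows that on $\mathcal B$
$$\mathbb E\big[\mathbf 1_{\mathcal F}T_{c^*}^{-1}\mid X,E,U\big]\le e^b\prod_{i\in S}\big(1+\delta(e^{-z_i}-1)\big)\le e^{b-\gamma^2\delta D/80}. \tag{6}$$

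*Step 3: combining the bounds.* The Cauchy–Schwarz inequality, (4) and (6) give
$$\mathbb P(\mathcal B\cap\mathcal F\cap\{\psi=X\})\le e^{b/2-\gamma^2\delta D/160}.$$
Adding (5) proves the lemma. ∎

### 4.3 From rank regret to decoding error

**Theorem 1 (Fixed-code error bounds).** There are constants $\kappa,K>0$, depending only on $p_0$, with the following property. For every channel satisfying (1), every regular order, every code, and all $r\ge0$, $1\le D\le n$ and $\delta\in(0,1]$,
$$P_D\le P_{\rm ML}^{(\delta)}+\tau(r)+5(n+1)\exp\left(r-\frac{\kappa\delta D}{\ln^2(2n/D)}\right). \tag{7}$$
Moreover,
$$P_D\le P_{\rm ML}+\tau(r)+K(r+\ln n)\frac{\sqrt n\,\ln^2(2n/D)}D, \tag{8}$$
$$P_D\le P_{\rm ML}\exp\left(K(r+L+\ln n)\frac{\sqrt{nL}\,\ln^2(2n/D)}D\right)+\tau(r). \tag{9}$$

*Proof.* Put
$$Q(e|u)=\frac1{(n+1)G(e|u)},\qquad b=r+\ln(n+1).$$
The $j$th queried correction has $G\ge j$, so $\sum_eQ(e|u)\le1$. By regularity, $Q$ is permutation invariant and nonincreasing in $e$.

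We first clip the true log-likelihood ratio. Let
$$a=p_0^2,\qquad \theta=\frac{aD}{32n},\qquad B=\ln\frac1\theta,\qquad \tilde p=\max\{p,\theta\},\qquad \ell=\ln\frac{1-\tilde p}{\tilde p}.$$
Then $B\ge1$ and $0\le\ell\le B$. Also,
$$\tilde p(e|u)\ge(1-\theta)^np(e|u)\ge e^{-aD/16}p(e|u). \tag{10}$$

Define $A(e)=\sum_i\ell(U_i)(1-2e_i)$. We have $\ell\ge2(1-2\tilde p)$ and $\int(1-2\tilde p)\,d\mu\ge2p_0-2\theta\ge p_0$. Hence
$$\mathbb EA(E)=n\int\ell\,(1-2p)\,d\mu\ge2n\int(1-2\tilde p)^2d\mu\ge2an.$$
Hoeffding's inequality gives
$$\mathbb P\{A(E)<an\}\le e^{-a^2n/(2B^2)}. \tag{11}$$

Now suppose that $\psi=X$, that $G(E|U)p(E|U)\le e^r$, and that $A(E)\ge an$. Let $c$ be a codeword as in the definition of $P_D$. Write $E'=Y\oplus c$ and $d=|S_c|\ge D$. Then
$$Q(E'|U)\ge Q(E|U)\ge e^{-b}p(E|U).$$
Put
$$\Lambda=\ln\frac{\tilde p(E'|U)}{\tilde p(E|U)}=\sum_{i\in S_c}\ell(U_i)(1-2E_i')=\frac{A(E')-A(E)}2.$$
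We bound the probability that such a codeword exists in each of three cases.

*Case 1: $\Lambda\ge aD/8$.* By (10), $e^{-aD/16}\tilde p(E'|U)\ge p(E|U)$. Lemma 2 bounds the probability by $e^{-aD/16}$.

*Case 2: $A(E')<-an/2$.* The indicator of $\{A(e)<-an/2\}$ is nondecreasing in $e$. Harris's and Hoeffding's inequalities give, for every value of $U$,
$$\sum_eQ(e|U)\mathbf 1\{A(e)<-an/2\}\le2^{-n}\#\{e:A(e)<-an/2\}\le e^{-a^2n/(8B^2)}.$$
Lemma 2, with $g=e^bQ\,\mathbf 1\{A<-an/2\}$, bounds the probability by $e^{b-a^2n/(8B^2)}$.

*Case 3: neither inequality holds.* If $d\le n/2$, then
$$\frac dnA(E')-\Lambda=\frac dnA(E)-\left(1-\frac{2d}n\right)\Lambda\ge ad-\frac{ad}8.$$
If $d>n/2$, then
$$\frac dnA(E')-\Lambda=\frac{A(E)}2+\left(\frac dn-\frac12\right)A(E')\ge\frac{an}2-\frac{an}4.$$
In both cases the left side is at least $ad/4$. Take $\varphi(e,u)=\ell(u)(1-2e)/B$. The left side then equals $B\sum_{i\in S_c}(\bar\varphi^c-\varphi_i^c)$, so (3) holds with $\gamma=a/(4B)$. Lemma 3 bounds the probability by
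$$2\exp\left(\frac b2-\frac{a^2\delta D}{2560B^2}\right).$$

These three bounds and (11) sum to at most $5\exp\big(b-a^2\delta D/(2560B^2)\big)$. Since $B$ is at most a constant multiple of $\ln(2n/D)$, this proves (7).

For (8), take
$$\delta=K_1(r+\ln n)\frac{\ln^2(2n/D)}D,$$
with $K_1$ large enough that the last term of (7) is at most $1/n$. If $\delta\le1$, apply Lemma 1 and absorb $1/n$ into the last term of (8). If $\delta>1$, then (8) is trivial for $K\ge K_1$.

For (9), replace $r$ by $r+L$ in this choice of $\delta$. The last term of (7) is then at most $P_{\rm ML}/n$, and Lemma 1 gives (9) when $\delta\le1$.

It remains to treat $\delta>1$. The noise can be generated by making $E_i$ a fair bit with probability $2p(U_i)$, and zero otherwise. With probability $(2\bar p)^n$, all $n$ bits are fair and the output carries no information about $X$. Hence $P_{\rm ML}\ge\frac12(2p_0)^n$, so $L=O(n)$. For large $K$, the exponent in (9) is then at least $L$, and the bound is trivial. ∎

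**Remark 1 (Small regret alone is not enough).** On a fixed binary symmetric channel with crossover probability in $(0,1/2)$, use the score $\max\{p(e),2p(e\oplus\mathbf 1)\}$. Its regret is at most $\ln3$. On the code $\{\mathbf 0,\mathbf 1\}$, its error probability tends to one, while $P_{\rm ML}\to0$. Thus the second condition in Definition 1 cannot be dropped.

**Remark 2 (Generalized-Gaussian BPSK).** Let the shape and scale range over a compact rectangle, with shape in $[1,2]$ and positive scale. It is shown in [1] that the conditional Shtarkov sum is polynomial in $n$ outside an exponentially unlikely event. By (2) and (8), the minimax envelope order of [1] has excess error $O(\ln n/\sqrt n)$ on every code of linear distance. The family does not have to be enlarged by tilts for this conclusion.

## 5. One Pattern List for All Monotone Channels

Call a channel *monotone* if $U_i$ is real with an atomless distribution and $p$ is nonincreasing. Atoms can be removed by breaking ties with independent randomness, which does not change $P_{\rm ML}$. The condition thus says only that the receiver can sort the positions by reliability. It holds for BPSK in any symmetric log-concave noise, with $U_i$ the magnitude of the received sample.

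Define
$$m_n(e)=\max_{1/2\ge q_1\ge\dots\ge q_n\ge0}\ \prod_{i=1}^nq_i^{e_i}(1-q_i)^{1-e_i}.$$
The *isotonic list* arranges $\{0,1\}^n$ in nonincreasing order of $m_n$. The decoder sorts the positions by increasing $U_i$ and applies the patterns in list order. On the null event that two of the $U_i$ coincide, we give all patterns the same score. The resulting order is regular.

**Lemma 4 (Isotonic Shtarkov sum).** $\ \ln\sum_em_n(e)\le3(\pi n)^{1/3}$.

*Proof.* Relax the constraint $q_1\le1/2$ to $q_1\le1$, and call the resulting sum $S_n$, with $S_0=1$. The maximizing $q_i$ are the slopes of the least concave majorant of the partial sums of $e$ [27].

The maximal linear pieces of this majorant split $e$ into blocks with strictly decreasing means. The partial sums of each block stay weakly below its chord. Conversely, any finite collection of such blocks with distinct means arises from exactly one word.

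Fix a fraction $k/l\in[0,1]$ in lowest terms. Let $b_j$ count the blocks of this kind with length $jl$ and $jk$ ones. Bizley's formula [19] states that
$$1+\sum_{j\ge1}b_jx^j=\exp\sum_{j\ge1}\frac1{jl}\binom{jl}{jk}x^j.$$
For the fractions $0$ and $1$, both sides equal $1/(1-x)$. Substitute $x=z^l(k/l)^k(1-k/l)^{l-k}$ and multiply over all fractions. This gives
$$\sum_{n\ge0}S_nz^n=\exp\sum_{l\ge1}\frac{B_l}lz^l,\qquad B_l=\sum_{k=0}^l\binom lk\Big(\frac kl\Big)^k\Big(1-\frac kl\Big)^{l-k}.$$
The Bernoulli Shtarkov sum satisfies $B_l\le2\sqrt l$ [28]. With $z=e^{-t}$ and $t>0$, we obtain
$$\ln S_n\le nt+2\sum_{l\ge1}l^{-1/2}e^{-tl}\le nt+2\sqrt{\pi/t}.$$
Take $t=\pi^{1/3}n^{-2/3}$. ∎

**Theorem 2 (A list independent of the code and the channel).** For $\beta\in(0,1]$, there is $K=K(p_0,\beta)$ with the following property. On every monotone channel satisfying (1), and for every code of minimum distance at least $\beta n$, the isotonic list satisfies
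$$P_{\rm e}\le P_{\rm ML}+Kn^{-1/6},\qquad P_{\rm e}\le P_{\rm ML}\exp\left(K(n^{1/3}+L)\sqrt{L/n}\right).$$
In particular, $P_{\rm e}/P_{\rm ML}\to1$ along any such sequence of codes and channels with $\ln(1/P_{\rm ML})=o(n^{1/3})$.

*Proof.* After sorting, the true posterior is one of the products in the definition of $m_n$. Therefore, almost surely,
$$G(E|U)\,p(E|U)\le\sum_em_n(e).$$
By Lemma 4, $\tau(r)=0$ for $r=3(\pi n)^{1/3}$. Apply (8) and (9) with $D$ equal to the minimum distance. ∎

A much smaller distance is enough to preserve the decoding threshold.

**Corollary 1 (Thresholds and Reed–Muller codes).** Fix a monotone channel with $0<\bar p<1/2$. Consider codes with minimum distances $d_n$ such that $d_n/(n^{1/3}\ln^2n)\to\infty$. If $P_{\rm ML}^{(\delta)}\to0$ for some fixed $\delta>0$, then the isotonic list has $P_{\rm e}\to0$. This applies to Reed–Muller codes whose rates converge to a positive limit below capacity.

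*Proof.* The first claim follows from (7), with $r=3(\pi n)^{1/3}$ and $D=d_n$.

For the second, a Reed–Muller code of length $n=2^m$ with such a rate has order $m/2+O(\sqrt m)$. Its distance is therefore $n^{1/2+o(1)}$. Erasures give another BMS channel and multiply the capacity by $1-\delta$. Abbe and Sandon [29] prove that Reed–Muller codes have vanishing ML block error at rates below capacity on every BMS channel. Apply this result with a sufficiently small $\delta$. ∎

## 6. The Price of Channel Uncertainty

In this section $\mu$ is fixed, and $\mathcal P$ is an arbitrary nonempty class of profiles with values in $[p_0,1/2-p_0]$. Let $N(\eta)\in[1,\infty]$ be the supremum of the sizes of subsets of $\mathcal P$ with pairwise $L^2(\mu)$ distances greater than $\eta$. Define
$$r_n=\min\{r\in\{1,2,\dots\}:\ln N(\sqrt{r/n})\le r\}.$$
Since $N(1)=1$, we have $r_n\le n$.

Let $h$ be the binary entropy function, and let $\Phi$ be the standard normal distribution function. Under profile $p$, the variable $\jmath_p=-\ln p(E|U)$ is a sum of $n$ bounded i.i.d. terms. Each has mean $H(p)=\int h(p)\,d\mu$ and variance $V(p)$. The capacity is $\ln2-H(p)$, and $V(p)$ is the dispersion. The conditional variance given $U_i$ is bounded below in terms of $p_0$. The Berry–Esseen theorem therefore gives, uniformly in $p$ and $t$,
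$$\mathbb P_p\{\jmath_p\le t\}=\Phi\left(\frac{t-nH(p)}{\sqrt{nV(p)}}\right)+O(n^{-1/2}). \tag{12}$$

### 6.1 A covering order and a packing converse

**Lemma 5 (Covering order).** There is a regular order such that, for every $p\in\mathcal P$,
$$\tau\big((1+2/p_0)r_n+\ln n\big)\le1/n.$$

*Proof.* A maximal packing $\mathcal Q$ at scale $\sqrt{r_n/n}$ is a cover at that scale and has at most $e^{r_n}$ members. Use its envelope order. For $q\in\mathcal Q$ nearest to $p$, inequality (2) gives $G(e|u)\le e^{r_n}/q(e|u)$. Also,
$$\mathbb E_p\frac{p(E|U)}{q(E|U)}=\left(1+\int\frac{(p-q)^2}{q(1-q)}d\mu\right)^n\le e^{2r_n/p_0}.$$
Markov's inequality completes the proof. ∎

**Lemma 6 (Packing converse).** Let $p_1,\dots,p_J$ have pairwise $L^2(\mu)$ distances at least $\sqrt{r/n}$. For any encoder with $M$ messages and any decoder, the error probability averaged over these channels is at least
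$$\frac1J\sum_{j=1}^J\mathbb P_{p_j}\left\{\jmath_{p_j}\ge\ln\frac{2^{n+1}n}{MJ}\right\}-\frac1n-(J-1)\sqrt J\,e^{-r/2}.$$

*Proof.* Averaging over $j$ gives the noise law $\bar q(e|u)=J^{-1}\sum_jp_j(e|u)$. At each output, only one message is decoded correctly. Hence the probability of correct decoding together with $\bar q(E|U)\le M2^{-n}/n$ is at most $1/n$.

The Bhattacharyya coefficient of Bernoulli laws with parameters $x$ and $y$ is at most $1-(x-y)^2/2$. Any two of our block laws thus have coefficient at most $e^{-r/2}$. For $k\ne j$, Markov's inequality gives
$$\mathbb P_{p_j}\{p_k(E|U)>p_j(E|U)/J\}\le\sqrt J\,e^{-r/2}.$$
Outside these $J-1$ events, $\bar q(E|U)\le2e^{-\jmath_{p_j}}/J$. On the event in the statement, this is at most $M2^{-n}/n$. ∎

### 6.2 The minimax excess error probability

Fix $0<\beta<p_0$, and define
$$\Pi_n=\max_{\mathcal C}\ \inf_\phi\ \sup_{p\in\mathcal P}\big[P_{\rm e}(\mathcal C,p;\phi)-P_{\rm ML}(\mathcal C,p)\big].$$
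The maximum is over codes of minimum distance at least $\beta n$. The infimum is over all decoders $\phi$. They may depend on $\mathcal C$ and $\mathcal P$, but not on $p$, and they need not be guessing decoders.

**Theorem 3 (Characterization of the excess error).** There are $\kappa,K>0$, depending only on $p_0$ and $\beta$, such that every class $\mathcal P$ as above satisfies
$$\kappa\min\left\{1,\frac{r_n}{\sqrt n}\right\}-\frac{K\ln n}{\sqrt n}\ \le\ \Pi_n\ \le\ K\,\frac{r_n+\ln n}{\sqrt n}.$$
One code-independent order attains the upper bound. The lower bound holds even if the maximum is restricted to linear codes. Consequently,
$$\Pi_n\to0\quad\Longleftrightarrow\quad\lim_{\eta\downarrow0}\eta^2\ln N(\eta)=0.$$

*Proof.* The upper bound follows from Lemma 5 and (8).

For the lower bound, put $r=r_n-1$. Since $\Pi_n\ge0$, by enlarging $K$ we may assume that $n$ is large and that $r\ge64\ln n$. By the minimality of $r_n$, there are more than $e^r$ profiles with pairwise distances greater than $\sqrt{r/n}$.

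Their values $nH(p)$ lie in $[0,n)$. Some interval $[t,t+1)$ therefore contains the values of at least $J=\lceil e^{r/8}\rceil$ of them. Call these profiles $p_1,\dots,p_J$. Note that $(J-1)\sqrt J e^{-r/2}\le1/n$.

Take the kernel of a uniformly random binary matrix with $n$ columns and
$$k=\lceil(t+\ln n)/\ln2\rceil$$
rows. For large $n$ we have $k<n$, and the kernel has $M\ge2^{n-k}$ words. If $\jmath_{p_j}\le t$, then at most $e^t$ patterns are at least as likely as $E$. Each of them other than $E$ has the same syndrome as $E$ with probability $2^{-k}$. The expected ML error on $p_j$ is thus at most
$$\mathbb P_{p_j}\{\jmath_{p_j}>t\}+1/n.$$
The minimum distance is below $\beta n$ with probability at most $e^{nh(\beta)}2^{-k}$. This is exponentially small, because $t\ge nh(p_0)-1$ and $\beta<p_0$. Hence some linear code of distance at least $\beta n$ satisfies
$$\frac1J\sum_jP_{\rm ML}(\mathcal C,p_j)\le\frac1J\sum_j\mathbb P_{p_j}\{\jmath_{p_j}>t\}+O(1/n).$$

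For this code, the threshold in Lemma 6 is at most
$$t+2\ln(2n)-r/8\le t-r/16.$$
Every decoder therefore has average excess error at least
$$\frac1J\sum_j\mathbb P_{p_j}\{t-r/16\le\jmath_{p_j}\le t\}-O(1/n).$$
By (12), this is at least $\kappa\min\{1,r_n/\sqrt n\}-O(n^{-1/2})$, which proves the lower bound.

The two bounds show that $\Pi_n\to0$ if and only if $r_n=o(\sqrt n)$. Suppose that $\ln N(\eta)=o(\eta^{-2})$. For each $\alpha>0$, the integer $\lceil\alpha\sqrt n\rceil$ eventually satisfies the inequality defining $r_n$, so $r_n=o(\sqrt n)$.

Conversely, suppose that $r_n=o(\sqrt n)$, and take $n=\lceil\eta^{-4}\rceil$. For small $\eta$ we have $\sqrt{r_n/n}\le\eta$. Hence $\ln N(\eta)\le r_n=o(\eta^{-2})$. ∎

**Example 1 (Smooth profiles).** Let $\mu$ be uniform on $[0,1]^m$. Let $\mathcal P$ consist of the profiles in the allowed range whose deviation from $1/4$ lies in a fixed Hölder ball of smoothness $\alpha$. Then $\ln N(\eta)\asymp\eta^{-m/\alpha}$ [30], so $\Pi_n\to0$ exactly when $\alpha>m/2$. Thus the excess error vanishes for an unknown Lipschitz dependence on one soft statistic, but not for an unknown Lipschitz dependence on two.

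### 6.3 The third-order term

Fix $\varepsilon\in(0,1)$. Let $M^*(n,\varepsilon)$ be the largest number of messages for which one encoder and one decoder have average error at most $\varepsilon$ on every channel in $\mathcal P$. No distance condition is imposed here.

**Theorem 4 (Third-order cost).** Suppose that all members of $\mathcal P$ have capacity $C$ and dispersion $V$. Suppose also that $\ln N(\eta)$ is bounded by a polynomial in $1/\eta$. Then, for some $K$ and all large $n$,
$$-K(r_n+\ln n)\le\ln M^*(n,\varepsilon)-nC+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)\le-\frac{r_n}8+K\ln n.$$
If the decoder is told the channel, the middle expression is $O(\ln n)$.

*Proof.* For the upper bound, put $r=r_n-1$. Apply Lemma 6 with $J=\lceil e^{r/8}\rceil$ if $r\ge64\ln n$, and with $J=1$ otherwise. By (12),
$$\ln\frac{2^{n+1}n}{M^*J}\ge n(\ln2-C)+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)-O(1).$$
This gives the upper bound in both cases.

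For the lower bound, use the order of Lemma 5, and put $r=(1+2/p_0)r_n+\ln n$. By (12), we can choose
$$t=n(\ln2-C)+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+O(1)$$
so that $\mathbb P_p\{\jmath_p>t\}\le\varepsilon-n^{-1/2}$ for all $p\in\mathcal P$. Draw $M=\lfloor2^ne^{-t-r}/n\rfloor$ independent uniform codewords. The entropy assumption gives $r_n=o(n)$, so $M$ grows exponentially.

Fix $p$. Given the code and message $j$, let $\xi_j$ be the probability that some codeword with index below $j$ has a correction of rank at most $e^{t+r}$. The variable $\xi_j\in[0,1]$ depends only on the first $j$ codewords. Its conditional mean given the first $j-1$ is at most $1/n$. By the Azuma–Hoeffding inequality,
$$\mathbb P\Big\{\frac1M\sum_j\xi_j>\frac2n\Big\}\le e^{-2M/n^2}.$$
The same holds for indices above $j$.

By the entropy assumption and a union bound, one code has both averages at most $2/n$ at every point of an $n^{-2}$-net of $\mathcal P$. At each net point, its error probability is at most
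$$\mathbb P_p\{\jmath_p>t\}+\tau(r)+4/n\le\varepsilon-n^{-1/2}+5/n.$$
Moving a profile by $n^{-2}$ in $L^2$ changes the block law by at most $1/n$ in total variation. For large $n$, the error is therefore at most $\varepsilon$ throughout $\mathcal P$.

If the decoder is told $p$, repeat this construction with the matched order of the nearest net point and $r=0$. The case $J=1$ of Lemma 6 gives the corresponding upper bound. ∎

**Corollary 2 (Monotone classes).** Let $\mu$ be uniform on $[0,1]$. Let $p^\circ:[0,1]\to(p_0,1/2-p_0)$ be continuously differentiable with strictly negative derivative. Let $\mathcal P$ consist of all nonincreasing profiles with values in $[p_0,1/2-p_0]$ that have the same capacity $C$ and dispersion $V$ as $p^\circ$. Then, for $0<\beta<p_0$ and $0<\varepsilon<1$,
$$\Pi_n=\Theta(n^{-1/6}),\qquad \ln M^*(n,\varepsilon)=nC-\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)-\Theta(n^{1/3}).$$
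In particular, for such $\beta$, no decoder without channel knowledge improves the worst-case rate $n^{-1/6}$ of Theorem 2.

*Proof.* By Theorems 3 and 4, it suffices to prove that $\ln N(\eta)\asymp1/\eta$, which gives $r_n\asymp n^{1/3}$. The upper bound holds for the class of all monotone functions with values in $[0,1]$ [31, Theorem 2.7.5].

For the lower bound, put $h_2(x)=x\ln^2x+(1-x)\ln^2(1-x)$. Fixing $C$ and $V$ is equivalent to fixing $\int h(p)$ and $\int h_2(p)$. The derivatives $h'$ and $h_2'$ are analytic on $(0,1)$. As $x\downarrow0$, they grow like $\ln(1/x)$ and $\ln^2x$, respectively. They are therefore linearly independent on every interval.

It follows that there are smooth functions $g_1,g_2$, compactly supported in $(1/2,1)$, such that the map
$$(t_1,t_2)\mapsto\int_{1/2}^1(h,h_2)(p^\circ+t_1g_1+t_2g_2)\,du$$
has nonsingular derivative at zero.

Divide $[0,1/2]$ into $k$ equal intervals. On any subset of them, add to $p^\circ$ a tent function with slopes $\pm\frac12\min|(p^\circ)'|$. This changes the two integrals by $O(1/k)$. By the inverse function theorem, coefficients $t_1,t_2=O(1/k)$ restore both integrals exactly. For large $k$, the resulting profile is nonincreasing and stays in the allowed range, so it belongs to $\mathcal P$.

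By the Gilbert–Varshamov bound, there are $e^{\Omega(k)}$ subsets, any two of which differ in at least $k/4$ intervals. Their profiles have pairwise $L^2$ distances $\Omega(1/k)$. ∎

## 7. Conclusion

On BMS channels satisfying (1), the rank regret of a regular order bounds its loss against ML on every code of large minimum distance. If the receiver can sort positions by reliability, one fixed list has excess error $O(n^{-1/6})$ on all codes of linear distance. For the classes of Section 6, metric entropy determines when the excess error vanishes. Under the further assumptions of Theorem 4, it also determines the order of the third-order coding cost, up to a logarithmic term.

Several questions remain. We do not know whether the dependence on $D$ in (8) is optimal when $D=o(n)$. The proof of Theorem 1 uses binary inputs and channel symmetry. The constants have not been optimized and are too large for numerical predictions at short blocklengths. Finally, the results concern error probability, and the number of queries may still be exponential in $n$.
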